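# Limits of Tournament-Core Recovery: Sharp Minimax Thresholds for Independently Missing or Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Top Cycle (TC) and Uncovered Set (UC) of a worst-case tournament on $n$ alternatives can be recovered exactly. Suppose each pair is missing independently with probability $\rho$ and is otherwise observed correctly. The minimax error probability then has order $\min\{1,\rho n^{2/3}\}$ for TC and $\min\{1,\rho n^{3/2}\sqrt{\ln n}\}$ for UC. Suppose instead that every pair has majority margin at least $\Delta$ and receives $m$ comparisons, all independent. The thresholds are then $m=\frac38\Delta^{-2}\ln n$ for TC and $m=\frac34\Delta^{-2}\ln n$ for UC: any larger constant suffices as $n\to\infty$, and any smaller constant fails when also $\Delta\to0$. The union bound used for Soft Tournament Equilibrium has constant one. Deterministic polynomial-time estimators attain all four thresholds. At any fixed missingness rate in $(0,1)$, the best worst-case expected F1 is $\Theta(1/\ln n)$ for TC and $O(\sqrt{\ln n/n})$ for UC.

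## 1 Introduction

When pairwise majorities form cycles, a leading set is a natural substitute for a single winner. The *Top Cycle* and the *Uncovered Set* are two standard choices. Reversing one comparison can change either set, and comparisons are often missing or noisy.

*Soft Tournament Equilibrium* (STE; Alqithami, 2026) estimates these cores with a differentiable layer. Two of its guarantees concern the data. Its Proposition 2 recovers both cores by recovering every edge, which takes $(1+o(1))\Delta^{-2}\ln n$ comparisons per pair at fixed confidence. Its Appendix G certifies UC from a partial tournament, which requires all completions to agree. The paper leaves a sampling theory for missing pairs aside, and reports low exact recovery in experiments with missingness $1/4$. We ask how far any estimator, smooth or discrete, can improve on these guarantees.

We give matching upper and lower bounds for exact recovery (Table 1). Both cores can be recovered from data too poor to recover the tournament, and TC tolerates polynomially more missingness than UC. The gain comes from requiring different amounts of evidence for different edges.

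| Target | Critical missingness $\rho$ | Comparisons per pair, in units of $\Delta^{-2}\ln n$ |
|---|---|---|
| Every edge, by a union bound | $n^{-2}$ | $1$ |
| Uncovered Set | $n^{-3/2}(\ln n)^{-1/2}$ | $3/4$ |
| Top Cycle | $n^{-2/3}$ | $3/8$ |

**Table 1:** Worst-case thresholds with independent pairs. The last column assumes equal counts. Its constants $3/4$ and $3/8$ are sharp when $\Delta\to0$.

**Relation to prior work.** Possible and necessary winners describe what a partial tournament logically implies (Aziz et al., 2015; Contet et al., 2026). We allow a small error probability over the missingness pattern. Rajkumar et al. (2015) recover tournament solutions from sampled comparisons, and Ramamohan et al. (2016) study them in dueling bandits. With adaptive noiseless queries, both cores need $\Omega(n^2)$ comparisons (Dey, 2017). Arora and Kumar (2026) separate the cores by quantum query complexity, with $\widetilde O(n)$ for TC and $\Omega(n^{3/2})$ for UC. We know of no earlier determination of the core thresholds in Table 1.

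Two ingredients are borrowed. Our hard families compare strings having a single one per block with strings in which a block is emptied. This pattern is familiar from adversary arguments (Ambainis, 2002) and is also used by Arora and Kumar. The screening rule in our UC estimator adapts the exponential-weights rule of Chase and Mehalel (2024) for the apple-tasting problem of Helmbold et al. (2000).

## 2 Observation models and recovery criteria

Let $T$ be a tournament on $V=\{1,\dots,n\}$. An *arc* $u\to v$ is any ordered pair of distinct vertices. It is *true* if it belongs to $T$ and *false* otherwise.

**Definition 1 (Cores).** $\mathrm{TC}(T)$ is the set of vertices that reach every vertex in $T$. $\mathrm{UC}(T)$ is the set of vertices that reach every vertex in at most two steps.

The two-step definition is equivalent to the covering definition. We use three standard facts:

- Every member of TC beats every nonmember.
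- Every vertex of maximum out-degree belongs to UC (Landau, 1953).
- The strong components of a tournament can be ordered so that earlier components beat later ones.

**Missing comparisons.** Each unordered pair is missing independently with probability $\rho$. Otherwise its orientation in $T$ is revealed.

**Noisy comparisons.** A matrix $P$ satisfies $P_{uv}+P_{vu}=1$ and $|P_{uv}-1/2|\ge\Delta>0$ for $u\ne v$. The tournament contains $u\to v$ when $P_{uv}>1/2$. Each unordered pair yields $m$ Bernoulli$(P_{uv})$ outcomes, independent within and across pairs.

For a core $X\in\{\mathrm{TC},\mathrm{UC}\}$, define
$$
R_X=\inf_{\widehat S}\sup\ \Pr\{\widehat S\ne X(T)\},\qquad
\Phi_X=\sup_{\widehat S}\inf\ \mathbb E\,\frac{2|\widehat S\cap X(T)|}{|\widehat S|+|X(T)|}.
$$
The outer extremum is over all estimators, including randomized ones. The inner extremum is over all instances of the model. Thus $R_X$ is the minimax error probability, $\Phi_X$ is the best guaranteed expected F1, and $1-R_X\le\Phi_X$.

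Throughout, $n$ is sufficiently large. Implied constants in the missing model are absolute.

## 3 Level-dependent inference

### 3.1 Arc tests

A *test* accepts or rejects an arc using only the observations on its own pair. It has *error rates* $(\alpha,\beta)$ if it accepts each false arc with probability at most $\alpha$ and rejects each true arc with probability at most $\beta$.

In the missing model, the *strict* test accepts an arc only if it is seen, and has rates $(0,\rho)$. The *lenient* test accepts unless the reverse arc is seen, and has rates $(\rho,0)$.

In the noisy model, suppose $m\ge\kappa\Delta^{-2}\ln n$. Accept $u\to v$ when its empirical win rate is at least $1/2+(\sqrt{\sigma/(2\kappa)}-1)\Delta$. For $\sigma,\tau\ge0$, Hoeffding's inequality gives
$$
(\alpha,\beta)=(n^{-\sigma},n^{-\tau})\quad\text{whenever}\quad\sqrt\sigma+\sqrt\tau\le\sqrt{8\kappa}.\tag{1}
$$
In each model the tests are nested: of any two, one accepts whenever the other does.

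Let $G$ be the digraph of arcs accepted by a base test with both rates at most $\varepsilon$. We use the strict test, with $\varepsilon=\rho$, or test (1) at $\sigma=\tau=2\kappa$, with $\varepsilon=n^{-2\kappa}$. Both estimators use $G$ to assign *levels* to arcs. They then build a digraph $H$ by applying a test $\varphi_j$, with rates $(\alpha_j,\beta_j)$, to the arcs of level $j$. Appendix B gives the parameter choices.

### 3.2 Top-Cycle estimator

The *gap* of $u\to v$ is $\deg(v)-\deg(u)$, where $\deg$ is out-degree in $T$. The *estimated gap* uses out-degrees in $G$. Fix an integer $D\ge1$ and put $d_j=8\cdot2^jD$.

1. Put every arc with estimated gap at most $-2D$ into $H$, without testing it.
2. Give each remaining arc level $0$ if its estimated gap is below $d_1$, and level $j\ge1$ if it lies in $[d_j,d_{j+1})$.
3. Add each level-$j$ arc accepted by $\varphi_j$.
4. Return the vertices that reach every vertex in $H$.

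This takes $O(n^2)$ operations.

### 3.3 Uncovered-Set estimator

A *scan* takes a list of at most $n$ positions carrying bits, a family of at most $n$ sets of positions, and a parameter $\eta\in(0,1]$. Each set starts with weight one. At each position in turn:

1. Mark the position *open* if the sets containing it have total weight at most $n$, and *closed* otherwise.
2. If it is open, multiply those weights by $1+\eta$.
3. Read its bit. If the bit is one, halve those weights.

Our positions are arcs, in a fixed order, and an arc's bit records membership in $G$. The *in-scan at $u$* lists the arcs entering $u$, with the sets
$$
W^{\rm in}_{c,u}=\{c\to u\}\cup\{b\to u:\ b\notin\{c,u\},\ (c\to b)\in G\},\qquad c\ne u.
$$
The *out-scan at $c$* lists the arcs leaving $c$, with the sets
$$
W^{\rm out}_{c,u}=\{c\to b:\ b\notin\{c,u\},\ (b\to u)\in G\},\qquad u\ne c.
$$

Run every scan with $\eta=2^{-j}$ for $1\le j\le J=\lceil\log_2n\rceil$. The level of an arc is the largest $j$ at which either of its two scans closes it, or zero if there is none. Let $H$ contain each level-$j$ arc accepted by $\varphi_j$. Return the vertices that reach every vertex in at most two steps in $H$. This takes $O(n^3\log n)$ arithmetic operations.

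## 4 Recovery thresholds and overlap bounds

Appendix A proves the impossibility statements, and Appendix B proves the guarantees.

**Theorem 1 (Missing comparisons).** *In the missing model, put*
$$
\lambda_{\rm TC}=\rho n^{2/3},\qquad\lambda_{\rm UC}=\rho n^{3/2}\sqrt{\ln n}.
$$
*For either core $X$ and all $\rho\in[0,1]$,*
$$
R_X=\Theta(\min\{1,\lambda_X\}),
$$
*and $R_X\to1$ whenever $\lambda_X\to\infty$. The estimators of Section 3 attain the upper bounds without knowing $\rho$.*

The TC exponent balances two counts. Only $O(d^2)$ false arcs with gap at most $d$ enter TC, while only $O(n/d)$ true arcs with larger gap are needed to connect it. The counts agree at $d=n^{1/3}$.

For UC, screening closes $O(\eta n^2)$ observed arcs. It leaves open, in expectation, $O(n\ln n/\eta)$ false arcs that could rescue a covered vertex. These counts agree at $\eta=\sqrt{\ln n/n}$. The lower bound shows that the resulting logarithm is unavoidable.

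**Theorem 2 (Noisy comparisons).** *Put $\kappa_{\rm TC}=3/8$ and $\kappa_{\rm UC}=3/4$. In the noisy model, fix $\kappa>0$ and let $n\to\infty$, with $m$ and $\Delta$ depending on $n$.*

1. *If $\kappa>\kappa_X$ and $m\ge\kappa\Delta^{-2}\ln n$, then $R_X\to0$. The estimators of Section 3 achieve this given $\kappa$ and $\Delta$.*
2. *If $\kappa<\kappa_X$, $m\le\kappa\Delta^{-2}\ln n$ and $\Delta\to0$, then $R_X\to1$. For $X=\mathrm{TC}$, moreover, $\Phi_{\rm TC}\to0$.*

The hard TC instances differ between the models. They use blocks of size $n^{1/3}$ for missing comparisons and $n^{2/3}$ for noisy ones.

**Theorem 3 (Overlap).** *In the missing model with $\rho\in(0,1]$,*
$$
\Omega\!\left(\frac{1-\rho}{\ln n}\right)\le\Phi_{\rm TC}\le O\!\left(\frac1{\ln(2+\rho n^{2/3})}\right),
\qquad
\Phi_{\rm UC}=O\!\left(\frac1\rho\sqrt{\frac{\ln n}{n}}\right).
$$

TC recovery is therefore all-or-nothing. If $\rho n^{2/3}\to0$, the exact set is found with probability tending to one. If $\rho n^{2/3}\to\infty$, even the guaranteed F1 tends to zero.

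**Proposition 1 (Certificates fail before recovery does).** *In the missing model, there is a tournament for which all completions of the observed graph have the same UC with probability at most $(1-\rho)^{n^2/11}$.*

Hence, for $n^{-2}\ll\rho\ll n^{-3/2}(\ln n)^{-1/2}$, every completion-based certificate fails with high probability on this tournament. In the same range, our estimator succeeds with high probability on every tournament.

## 5 Interpretation and limitations

The lower bounds hold even when the estimator knows the distribution generating the hard instances. No choice of temperature, architecture or independent training data avoids them. At missingness $1/4$, no method has worst-case F1 bounded away from zero for either core, even with noiseless retained comparisons. Size-uniform guarantees in that regime need assumptions on the tournament. Our results do not predict average performance on the generators used for STE.

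Our upper bounds use independence across pairs, which the STE union bound does not need. They do not cover pairs extracted from shared ballots. Theorem 2 concerns equal, fixed counts, and its converse requires $\Delta\to0$. We do not prove that the UC overlap bound is tight. The results are asymptotic, and we report no experiments.

## 6 Conclusion

With independent pairs, neither core requires recovery of the whole tournament. Tolerable missingness rises from order $n^{-2}$ to $n^{-3/2}(\ln n)^{-1/2}$ for UC and to $n^{-2/3}$ for TC, and no further. At small margins, the equal-count budget falls asymptotically to exactly $3/4$ and $3/8$ of the union-bound budget. Unequal designs and the exact UC overlap rate remain open.

# Supplementary Materials

**Reading guide.** Appendix A proves one testing lemma for both observation models and applies it to TC and UC. Appendix B analyzes the estimators. The two appendices can be read independently.

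## A Lower bounds

### A.1 A testing lemma for both models

Each hard family is indexed by a bit string. Distinct bits orient distinct pairs, and all other pairs are fixed. In the noisy model, all margins equal $\Delta$.

Let $Q_0,Q_1$ be the observation laws of a pair with bit zero or one. Call $(p_0,p_1)$ *available* if some probability measure $\nu$ satisfies $Q_0\ge p_0\nu$ and $Q_1\ge p_1\nu$. Decreasing either number preserves availability. In the missing model, $(\rho,\rho)$ is available.

**Lemma 1 (Adjacent layers).** *Let $A,B$ be disjoint nonempty sets of bit strings, joined by a bipartite graph with degree $s\ge1$ on $A$ and $t\ge1$ on $B$. Suppose each edge changes a single zero of its $A$-end to a one. Let $\mu_A,\mu_B$ be the data laws for uniform strings from $A$ and $B$. If $(p_0,p_1)$ is available and $\lambda=\min\{sp_0,tp_1\}>0$, then*
$$
\omega:=1-\mathrm{TV}(\mu_A,\mu_B)\ \ge\ \max\left\{\tfrac12\min\{\lambda,\tfrac14\},\ 1-4\lambda^{-1/3}\right\}.
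$$

*Proof.* Take $\lambda'\in(0,\lambda]$ and decrease $p_0,p_1$ until $sp_0=tp_1=\lambda'$. Independently replace each bit of value $i$ by a blank with probability $p_i$, obtaining a string $y$.

The data can be simulated from $y$: sample from $\nu$ at a blank, and from $(Q_i-p_i\nu)/(1-p_i)$ at a visible $i$. Simulation cannot increase total variation, so we may take $\mu_A,\mu_B$ to be the laws of $y$.

Give the state $(x,y)$ weight $\Pr(y\mid x)/|A|$ if $x\in A$, and $\Pr(y\mid x)/|B|$ if $x\in B$. *Link* $(x,y)$ and $(x',y)$ when $xx'$ is an edge and $y$ blanks the coordinate where they differ. Since $s|A|=t|B|$, we have $p_0/|A|=p_1/|B|$. Linked states therefore have equal weight, which we assign to the link. The total link weight is $sp_0=\lambda'$.

Choose a link with probability proportional to its weight. The numbers of links at its two ends have laws $1+\mathrm{Bin}(s-1,p_0)$ and $1+\mathrm{Bin}(t-1,p_1)$. For $K\ge1$, call a link *good* if both numbers are at most $K$. For each $y$, the good links have total weight at most $K\min\{\mu_A(y),\mu_B(y)\}$. Summing over $y$ gives
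$$
\omega\ge\frac{\lambda'}K\Pr\{\text{the link is good}\}.
$$

With $\lambda'=\min\{\lambda,1/4\}$ and $K=1$, the probability is at least $1-2\lambda'\ge1/2$. This proves the first bound.

The second bound is trivial for $\lambda\le64$. Otherwise take $\lambda'=\lambda$ and $K=1+\lambda+\lambda^{2/3}$. Then $\lambda/K\ge1-2\lambda^{-1/3}$, and Chebyshev's inequality bounds the probability below by $1-2\lambda^{-1/3}$. Multiplying proves the claim. ∎

**Lemma 2 (Availability under noise).** *Suppose $\Delta\to0$ and $m\le\kappa\Delta^{-2}\ln n$. Fix $\sigma,\tau>0$ with $\sqrt\sigma+\sqrt\tau>\sqrt{8\kappa}$. For some fixed $\delta>0$, the pair $(n^{\delta-\sigma},n^{\delta-\tau})$ is available for all large $n$.*

*Proof.* Define $\theta\in(-1,1)$ by $1+\theta=2\sqrt\sigma/(\sqrt\sigma+\sqrt\tau)$. For small $\delta>0$,
$$
2\kappa(1+\theta)^2<\sigma-2\delta,\qquad2\kappa(1-\theta)^2<\tau-2\delta.
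$$
The laws $Q_0,Q_1$ consist of $m$ Bernoulli outcomes with means $1/2-\Delta$ and $1/2+\Delta$. Let $Q_*$ be the corresponding law with mean $1/2+\theta\Delta$.

Under $Q_*$, the variable $\ln(Q_*/Q_0)$ is a sum of $m$ independent terms. Each has size $O(\Delta)$ and mean $(2+o(1))(1+\theta)^2\Delta^2$. The sum therefore has variance $O(\ln n)$, and by Chebyshev's inequality it is at most $(\sigma-2\delta)\ln n$ with probability tending to one. Likewise, $\ln(Q_*/Q_1)\le(\tau-2\delta)\ln n$ with probability tending to one.

Let $\nu$ be $Q_*$ conditioned on both inequalities. Then $Q_0\ge\frac12n^{2\delta-\sigma}\nu$ and $Q_1\ge\frac12n^{2\delta-\tau}\nu$, which suffices. ∎

### A.2 Top Cycle: a chain of blocks

**Proposition 2.** *Let $3\le d\le n/2$ be an integer and $t=\lfloor n/d\rfloor-1$. If $(p_0,p_1)$ is available and $\lambda=\min\{d^2p_0,tp_1\}$, then*
$$
R_{\rm TC}\ge\tfrac14\min\{\lambda,\tfrac14\},\qquad\Phi_{\rm TC}=O(1/\ln(2+\lambda)).
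$$

*Proof.* *Construction.* Partition $V$ into blocks $V_1,\dots,V_{t+1}$. The first $t$ have size $d$, and the last has size at least $d$. Fix a strongly connected tournament on each block.

For $1\le\ell\le t$, *junction* $\ell$ consists of the $d^2$ pairs between $V_\ell$ and $d$ fixed vertices of $V_{\ell+1}$. Each such pair carries a bit and points to the earlier block exactly when its bit is one. Every other pair between blocks points to the later block.

Let $B$ contain the strings with exactly one 1 in every junction. For these, $\mathrm{TC}=V$. For nonempty $I\subseteq\{1,\dots,t\}$, let $A_I$ contain the strings obtained from $B$ by emptying one junction $\ell\in I$. For these, $\mathrm{TC}=V_1\cup\dots\cup V_\ell$. Lemma 1 applies with degrees $d^2$ on $A_I$ and $|I|$ on $B$.

*Exact recovery.* Take $I=\{1,\dots,t\}$. A correct estimator returns $V$ on $B$ and a proper subset on $A_I$. Its two average error probabilities therefore sum to at least $\omega$, so $R_{\rm TC}\ge\omega/2$.

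*Overlap.* We may assume $\lambda\ge16$. Put $M=\lfloor\frac12\log_2\lambda\rfloor$ and $h=\lfloor\log_2t\rfloor$. Since $t\ge\lambda$, we have $h\ge M$. For $1\le g\le M$, let
$$
I_g=\{\ell:2^{h-g}\le\ell<2^{h-g+1}\}.
$$
Then $|I_g|\ge t/(2\sqrt\lambda)$, and Lemma 1 gives $\mathrm{TV}(\mu_{A_{I_g}},\mu_B)=O(\lambda^{-1/6})$.

On $A_{I_g}$, the size of TC lies in $[k_g,2k_g]$, where $k_g=2^{h-g}d$. An output of size $z$ thus has F1 at most
$$
f_g(z)=4\min\{z/k_g,\ k_g/z\},\qquad f_g(0)=0.
$$
Summing two geometric series gives $\sum_gf_g(z)\le16$. Replacing each $\mu_{A_{I_g}}$ by $\mu_B$ therefore yields
$$
\frac1M\sum_{g=1}^M\mathbb E_{A_{I_g}}f_g(|\widehat S|)\le\frac{16}M+O(\lambda^{-1/6}).
$$
The worst-case expected F1 is at most this average. ∎

**Application to the theorems.** In the missing model, take $d=\lceil n^{1/3}\rceil$, so that $\lambda\ge\lambda_{\rm TC}/2$. Together with $1-R_{\rm TC}\le\Phi_{\rm TC}$, this proves the TC impossibility statements of Theorems 1 and 3.

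In the noisy model with $\kappa<3/8$, take $(\sigma,\tau)=(4/3,1/3)$. Lemma 2 applies because $\sqrt\sigma+\sqrt\tau=\sqrt3>\sqrt{8\kappa}$. With $d=\lceil n^{2/3}\rceil$, we obtain $\lambda\ge n^\delta/2$. This proves Theorem 2(2) for TC.

### A.3 Uncovered Set: many copies of one formula

**Lemma 3 (Formula embedding).** *Let $\Psi$ be a conjunction of $k$ clauses, each a disjunction of some of $N$ unnegated variables. Let $h$ be odd with $h+N+k+1\le n$. Assignments $x^1,\dots,x^h$ can be encoded in an $n$-vertex tournament, one pair per bit, with $h$ designated candidates such that candidate $c$ belongs to UC exactly when $\Psi(x^c)=1$.*

*Proof.* Use the candidates, a vertex for each variable, a vertex for each clause, and a hub. Treat leftover vertices as variables that occur in no clause and always equal zero. Orient pairs as follows.

- The candidates form a regular tournament.
- Candidate $c$ beats variable $w$ exactly when $x^c_w=1$.
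- A variable beats a clause exactly when it occurs in that clause.
- Each clause beats the hub and every candidate.
- Each candidate beats the hub, and the hub beats every variable.

Fix the remaining pairs arbitrarily. By regularity, a candidate reaches every other candidate within two steps. It reaches the hub directly and every variable through the hub. It reaches a clause within two steps exactly when it beats a variable of that clause. ∎

**Proposition 3.** *If $(p,p)$ is available, then*
$$
1-R_{\rm UC}\le\exp\left(-\Omega\big(n\min\{1,p\sqrt{n\ln n}\}\big)\right).
$$

*Proof.* Put
$$
r=2\lfloor\tfrac16\log_2n\rfloor,\qquad q=\lceil\sqrt{n/r}\rceil,\qquad g=\lfloor n/(4rq)\rfloor.
$$
Arrange $grq\le n/4$ variables in $g$ groups, each consisting of $r$ cells of size $q$. For each group and each choice of $r/2+1$ of its cells, form the clause containing all variables in those cells. The resulting formula $\Psi$ says that every group has at least $r/2$ nonzero cells. It has at most $g2^r\le n^{5/6}$ clauses. Lemma 3 thus applies with $h$ the least odd integer that is at least $n/2$.

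Let $B$ contain the assignments in which every group has exactly $r/2$ nonzero cells, each containing a single one. Let $A$ contain the assignments obtained from $B$ by deleting a one. Then $\Psi=1$ on $B$ and $\Psi=0$ on $A$. The degrees are $(r/2+1)q$ on $A$ and $gr/2$ on $B$, both of order $\sqrt{n\ln n}$. For the data on one candidate's bits, Lemma 1 gives
$$
\omega=\Omega(\min\{1,p\sqrt{n\ln n}\}).
$$

For each candidate independently, choose $A$ or $B$ by a fair coin and then choose a uniform assignment from that set. Recovering UC determines all $h$ coins. The best probability of guessing one coin is $1-\omega/2$. The experiments are independent, and the fixed pairs carry no information about them. The best probability of guessing every coin is therefore $(1-\omega/2)^h\le e^{-\omega n/4}$. ∎

**Application to the theorems.** Taking $p=\rho$ gives $1-R_{\rm UC}\le\exp(-\Omega(\min\{n,\lambda_{\rm UC}\}))$. This proves the UC impossibility statements of Theorem 1.

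For $\kappa<3/4$, apply Lemma 2 with $\sigma=\tau=3/2$, since $\sqrt6>\sqrt{8\kappa}$. Taking $p=n^{\delta-3/2}$ proves Theorem 2(2) for UC.

### A.4 UC overlap and completion certificates

*Proof of the UC bound in Theorem 3.* Put $\pi=\sqrt{\ln n/n}$. We may assume $\rho\ge\pi$. Let $t=\lceil24\ln n/\rho\rceil=o(n)$, and let $\Psi$ be the conjunction of $t$ single-variable clauses. Apply Lemma 3 with the largest possible odd $h$, so that at most $2t+2$ vertices are not candidates.

Independently give each candidate the all-ones assignment with probability $\pi$. Otherwise give it a single zero in a uniform position. Let $U$ be the set of all-ones candidates. These are exactly the candidates in UC.

A candidate with a visible zero is outside $U$. A candidate with no visible zero and $k$ missing bits belongs to $U$ with posterior probability
$$
\frac{\pi}{\pi+(1-\pi)k/t}.
$$
By Chernoff's bound, every candidate has $k\ge\rho t/2$, except with probability $ne^{-\rho t/8}\le n^{-2}$. For such data, all these posteriors are at most $4\pi/\rho$. Hence, with $0/0=0$,
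$$
\mathbb E\,\frac{|\widehat S\cap U|}{|\widehat S|}\le\frac{4\pi}\rho+n^{-2}.
$$

Also $|U|\ge\pi n/4$, except with probability $e^{-\pi n/16}$. When this holds,
$$
\mathrm{F1}\le\frac{2|\widehat S\cap U|}{|\widehat S|}+\frac{2(2t+2)}{\pi n/4}.
$$
Since $t/(\pi n)=O(\pi/\rho)$, the expected F1 is $O(\pi/\rho)$. ∎

*Proof of Proposition 1.* Apply Lemma 3 to the conjunction of $\lfloor n/5\rfloor$ variables, with $h$ the least odd integer that is at least $n/2$. Set every bit to one. There are at least $n^2/11$ bits. If any of them is missing, reversing that pair gives a completion whose UC omits the corresponding candidate. ∎

## B Upper bounds

### B.1 A sparse support for the Top Cycle

**Lemma 4 (Gap counts).** *Fix $T$ and $D\ge1$. Let $L$ contain all arcs, true or false, with gap at most $-4D$.*

1. *Every arc from $V\setminus\mathrm{TC}$ to $\mathrm{TC}$ has positive gap. For $d\ge1$, at most $4d^2$ of them have gap at most $d$.*
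2. *There is a set $F$ of at most $2n$ true arcs such that every member of TC reaches every vertex in $F\cup L$, and for every $d\ge8D$ at most $4n/d$ arcs of $F$ have gap at least $d$.*

*Proof.* *Entering arcs.* For $u\notin\mathrm{TC}$ and $v\in\mathrm{TC}$, the gap of $u\to v$ equals
$$
1+(\text{out-degree of }v\text{ within TC})+(\text{in-degree of }u\text{ within }V\setminus\mathrm{TC}).
$$
Any $k$ vertices have average out-degree $(k-1)/2$ among themselves. A tournament thus has at most $2d$ vertices of out-degree at most $d-1$, and the same holds for in-degree. This proves part 1.

*A minimal set of long arcs.* Call a true arc *long* if its gap is at least $4D$. Reverse all long arcs to obtain a tournament $T'$. It consists of $L$ and the true arcs with gap in $(-4D,4D)$. Number its strong components so that earlier ones beat later ones, and let $i(v)$ be the component number of $v$.

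Choose an inclusion-minimal set $F_0$ of long arcs such that $T'\cup F_0$ has the same reachability relation as $T'\cup T$. Associate with each $u\to v$ in $F_0$ the interval $[i(v),i(u)]$. It is nonempty because $v\to u$ belongs to $T'$.

No index belongs to the intervals of three arcs. Suppose one did. Among those arcs, choose $u_1\to v_1$ with the smallest left endpoint and $u_2\to v_2$ with the largest right endpoint, possibly the same arc. A remaining arc $u\to v$ can be replaced by the walk
$$
u\leadsto u_2\to v_2\leadsto u_1\to v_1\leadsto v.
$$
Each $\leadsto$ is available in $T'$, because $i(u)\le i(u_2)$, $i(v_2)\le i(u_1)$ and $i(v_1)\le i(v)$. This contradicts minimality.

*Counting long arcs.* For real $x\le\max_v\deg(v)$, choose a vertex $w_x$ of degree at least $x$ with the largest component number. Suppose $u\to v$ belongs to $F_0$ and $x\in[\deg(u)+4D,\deg(v)]$. Then $i(v)\le i(w_x)$ by the choice of $w_x$. Also $w_x\to u$ belongs to $L$, so $i(w_x)\le i(u)$.

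Consequently each $x$ lies in at most two of the degree intervals $[\deg(u)+4D,\deg(v)]$. These lie within $[0,n]$, so their lengths sum to at most $2n$. An arc with gap at least $d\ge8D$ contributes length at least $d/2$. There are at most $4n/d$ such arcs in $F_0$.

*Sparsification.* Fix a root in TC. Within $T'\cup F_0$, take a spanning tree directed away from the root, and a tree directed toward the root that contains TC. Let $F$ be their arcs outside $L$. These arcs are true, there are at most $2n$ of them, and the long ones belong to $F_0$. ∎

**Proposition 4.** *The TC estimator has error probability at most*
$$
n\left(\frac{en\varepsilon}D\right)^D+2n\beta_0+\sum_{j\ge1}\frac{8n}{d_j}\beta_j+\sum_{j\ge0}36d_j^2\alpha_j,\tag{2}
$$
*where indices $j\ge1$ are restricted to $d_j\le n$.*

*Proof.* The base test misjudges at least $D$ arcs leaving a given vertex with probability at most $\binom nD\varepsilon^D$. Outside an event bounded by the first term of (2), every gap is therefore estimated with error less than $2D$. In that case:

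- $L\subseteq H$, and every arc entering TC is tested.
- An arc of level $j$ has gap at most $d_{j+1}+2D\le3d_j$.
- An arc of level $j\ge1$ has gap at least $d_j-2D\ge d_j/2\ge8D$.

Now consider three kinds of failure:

- $\varphi_0$ rejects an arc of $F$.
- For some $j\ge1$, $\varphi_j$ rejects an arc of $F$ with gap at least $d_j/2$.
- For some $j\ge0$, $\varphi_j$ accepts an arc entering TC with gap at most $3d_j$.

These sets of arcs depend only on $T$, and every arc entering TC is false. Lemma 4 and a union bound give the last three terms of (2).

If no failure occurs, $H$ contains $F\cup L$ and has no arc entering TC. The output is then exactly TC. ∎

**Missing comparisons.** Take $D=\lceil n^{1/3}\rceil$. Let $\varphi_0$ be lenient and all other tests strict. We may assume $\lambda_{\rm TC}\le1/(2e)$. The first term of (2) is at most $en2^{1-D}\lambda_{\rm TC}=O(\lambda_{\rm TC})$. The others sum to $O(\rho n/D+\rho D^2)=O(\lambda_{\rm TC})$. This completes Theorem 1 for TC.

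**Noisy comparisons.** For $\kappa>3/8$, take $D=\lceil n^{1/4}\rceil$. The first term of (2) tends to zero because $n\varepsilon/D\le n^{3/4-2\kappa}$. Choose $\delta>0$ with $\sqrt3+2\sqrt\delta\le\sqrt{8\kappa}$. Use test (1) with
$$
(\sigma,\tau)=
\begin{cases}
(1/2+\delta,\ 1+\delta),&j=0,\\
(2x+\delta,\ 1-x+\delta),&j\ge1,\ d_j=n^x.
\end{cases}
$$
These choices are permitted because $\sqrt{1/2}+1<\sqrt3$ and, by Cauchy–Schwarz, $\sqrt{2x}+\sqrt{1-x}\le\sqrt3$. Each of the remaining $O(\ln n)$ terms of (2) is $O(n^{-\delta})$. This proves Theorem 2(1) for TC.

### B.2 Screening for the Uncovered Set

The following potential argument adapts that of Chase and Mehalel (2024).

**Lemma 5 (Scan guarantees).** *In any scan, at most $2+2\eta n$ closed positions have bit one. A set of the family containing $k$ ones contains at most $1+(k+\log_2n)/\eta$ open positions.*

*Proof.* The total weight starts at no more than $n$ and remains nonnegative. It increases by at most $\eta n$ at an open position. It decreases by more than $n/2$ at a closed position with bit one. This proves the first claim.

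Suppose a set has $q\ge1$ open positions. On reaching the last of them, its weight is at most $n$. That weight is also at least $(1+\eta)^{q-1}2^{-k}\ge2^{\eta(q-1)-k}$. Taking logarithms proves the second claim. ∎

**Proposition 5.** *Suppose $\varepsilon\le1/n$ and put $\alpha=\max_j\alpha_j$. The UC estimator has error probability*
$$
O\!\left(n^2\sum_{j=0}^J2^{-j}\beta_j+n\ln n\sum_{j=0}^J2^j\alpha_j+n^2\alpha(\alpha+\varepsilon)\right).\tag{3}
$$

*Proof.* *Independence.* The sets used by a scan at a vertex depend only on pairs avoiding that vertex. The scan marks each arc before reading its bit. An arc's level is therefore a function of the observations on other pairs.

*Keeping members.* For $j\ge1$, Lemma 5 applied to all $2n$ scans shows that the number of arcs of $G$ with level $j$ is at most
$$
2n(2+2n2^{-j})\le12n^22^{-j},
$$
where we used $2^j\le2n$. A true arc belongs to $G$ with probability at least $1/2$, independently of its level. The expected number of true arcs of level $j$ is thus at most $24n^22^{-j}$. This also holds trivially for $j=0$.

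By independence again,
$$
\Pr\{T\not\subseteq H\}\le24n^2\sum_j2^{-j}\beta_j.
$$
When $T\subseteq H$, every member of UC is returned.

*Excluding nonmembers.* Fix $c\notin\mathrm{UC}$ and a vertex $u$ that $c$ does not reach within two steps in $T$. Let $\mathcal E$ be the set of false arcs in $W^{\rm in}_{c,u}\cup W^{\rm out}_{c,u}$. It includes $c\to u$. Whether a given arc belongs to $\mathcal E$ is determined by the observations on other pairs.

Each one in either set corresponds to a path of length at most two from $c$ to $u$ in $G$. Every such path uses a false arc. Each set therefore contains at most $n\varepsilon\le1$ ones in expectation.

For $j<J$, an arc of level $j$ is open in both its scans at $\eta=2^{-j-1}$. By Lemma 5, the expected number of level-$j$ arcs in $\mathcal E$ is at most
$$
2\left(1+(1+\log_2n)2^{j+1}\right)=O(2^j\ln n).
$$
For $j=J$, the same order follows from $|\mathcal E|\le2n$. Independence gives
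$$
\Pr\{H\cap\mathcal E\ne\varnothing\}=O\Big(\ln n\sum_j2^j\alpha_j\Big).
$$

*Paths with two errors.* For each $b\notin\{c,u\}$, fix a false arc $e_b$ among $c\to b$ and $b\to u$, and call the other arc $e_b'$. Suppose $H$ avoids $\mathcal E$ but contains both arcs. Then $e_b\notin\mathcal E$, which forces $e_b'\notin G$.

The most lenient of the tests $\varphi_j$ accepts both arcs. It accepts $e_b$ with probability at most $\alpha$. It accepts $e_b'$ while $e_b'\notin G$ with probability at most $\alpha$ if $e_b'$ is false, and at most $\varepsilon$ if $e_b'$ is true. The two events concern distinct pairs, so their joint probability is at most $\alpha(\alpha+\varepsilon)$.

Outside all these events, $c$ does not reach $u$ within two steps in $H$. Summing over $b$ and $c$ proves (3). ∎

**Missing comparisons.** We may assume $\lambda_{\rm UC}\le1$, so that $\varepsilon=\rho\le1/n$. Let $\varphi_j$ be lenient when $2^j\le\sqrt{n/\ln n}$ and strict otherwise. Both sums in (3) are geometric and contribute $O(\rho n^{3/2}\sqrt{\ln n})$. The last term is at most $2\rho^2n^2\le2\rho n$. This completes Theorem 1.

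**Noisy comparisons.** For $\kappa>3/4$, put $\delta=2\kappa-3/2$. Writing $2^j=n^x$, use test (1) with
$$
(\sigma,\tau)=(1+x+\delta,\ 2-x+\delta).
$$
This is permitted because $\sqrt\sigma+\sqrt\tau\le\sqrt{2(\sigma+\tau)}=\sqrt{8\kappa}$. We have $\alpha\le n^{-1-\delta}$ and $\varepsilon=n^{-3/2-\delta}$, so (3) is $O(n^{-\delta}\ln^2n)$. This completes Theorem 2.

### B.3 Attaining logarithmic TC overlap

*Proof of the lower bound on $\Phi_{\rm TC}$ in Theorem 3.* Assume $\rho<1$. Choose $k$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Return the set $S_k$ of vertices with fewer than $k$ observed losses.

With probability $\Omega(1/\ln n)$, we have $|\mathrm{TC}|\le k<2|\mathrm{TC}|$. For this $k$, the set $S_k$ contains TC, because members lose only to other members.

The vertex with the $i$th smallest in-degree in $T$ has in-degree at least $(i-1)/2$. If $i-1\ge4k/(1-\rho)$, its expected number of observed losses is at least $2k$. Chernoff's bound then puts it in $S_k$ with probability at most $e^{-(1-\rho)(i-1)/16}$. Summing over $i$ gives $\mathbb E|S_k|=O(k/(1-\rho))$.

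By Jensen's inequality, the expected F1 for this $k$ is at least
$$
\frac{2|\mathrm{TC}|}{|\mathrm{TC}|+\mathbb E|S_k|}=\Omega(1-\rho).
$$
Averaging over $k$ completes Theorem 3. ∎
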